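\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\bcite}[1]{[\cite{#1}]}
\newcommand{\reach}{\mathfrak{reach}}
\newcommand{\fM}{\mathfrak M}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ri}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\vac}{\mathrm{vac}}
\newcommand{\av}{\mathsf m}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\title{Reachable Sets beyond Markovian Dynamics:\\
A Staircase of Cooling Limits for Weak Coupling\\ to a Smooth Band-Limited Heat Bath}
\author{Claude}
\date{Autonomous unpublished manuscript}

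\begin{document}
\maketitle

\begin{abstract}
What can coherent control achieve in an $n$-level system if its heat bath is kept as a quantum field and no master equation is assumed? We consider weak linear coupling $\lambda$ to an initially uncorrelated bosonic bath of temperature $0<T<\infty$ with a smooth form factor and a highest frequency $\Omega$. The system is under arbitrarily fast full unitary control.
---
For every integer $k\geq1$ and $2k<\alpha<2k+2$, the set of states reachable within time $\lambda^{-\alpha}$ converges, as $\lambda\to0$, to the set of all states majorised by one explicit vector. For sufficiently mixed initial states this is the Gibbs vector of an equidistant ladder with spacing $k\Omega$, whatever the spectrum of the system. Majorisation bounds of the type known from Markovian toy models thus become exact, and they form the first step of an infinite staircase.
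\end{abstract}

\section{Introduction}

We determine the weak-coupling limit of the reachable sets of a controlled quantum system in contact with a heat bath. This reachability problem is usually posed for a fixed {\sc gksl} dissipator to which coherent controls are added. However, fast controls change the transitions that a bath induces, and processes neglected by a master equation accumulate over long times. A controller may exploit both effects. To see which cooling limits survive, we work with the underlying Hamiltonian model and treat every time scale $\lambda^{-\alpha}$ with $\alpha>0$ not an even integer.

\medskip
{\em Specification of the Model} ---
Let $n\geq2$ and $\hbar=k_B=1$. In the interaction picture of the bath, consider the Hamiltonian
\begin{equation}\label{eq:model}
H(t)=H_0+\sum\nolimits_{j=1}^m u_j(t)H_j+\lambda\,\gamma(t)\,A\otimes B(t)\,.
\end{equation}
Here $H_0,H_j,A$ are hermitian $n\times n$ matrices. The amplitudes $u_j(t)\in\mathbb R$ and the switch $\gamma(t)\in\{0,1\}$ are piecewise constant controls. The operator $B(t)$ is a free Bose field in equilibrium at temperature $T$, so
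\begin{equation}\label{eq:corr}
\langle B(t)B(s)\rangle=\int_{\mathbb R}S(\omega)e^{-\ri\omega(t-s)}d\omega\,,\qquad S(-\omega)=e^{-\omega/T}S(\omega)\,.
\end{equation}

\noindent
\textbf{Assumption B} (bath): $0<T<\infty$, and $S=g^2$ for a real function $0\neq g\in C_c^\infty(\mathbb R)$.

\smallskip\noindent
\textbf{Assumption C} (control): $\langle \ri H_1,\dots,\ri H_m\rangle_{\sf Lie}\supseteq\mathfrak{su}(n)$, the amplitudes $u_j$ are unrestricted, and $A$ is traceless and non-zero.

\smallskip\noindent
An Ohmic bath with a smooth cut-off of compact support satisfies \textbf{B}. We put
\[
\Omega:=\max\supp g>0\,,\qquad q:=e^{-\Omega/T}\,.
\]
As usual \bcite{AW63}, the thermal state is represented by the vacuum of the Fock space over $L^2(\mathbb R)$, with $B(t)=a(g_t)+a^\dagger(g_t)$ and form factors $g_t(\omega)=e^{\ri\omega t}g(\omega)$. System and bath start in a product state. Let $\mathcal D(n)$ denote the density matrices with the trace distance, and for $\rho_0\in\mathcal D(n)$ define
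\[
\reach_\lambda(\rho_0,t):=\{\rho(s)\,|\,\rho(\cdot)\text{ is a reduced evolution of $\rho_0$ under \eqref{eq:model}},\ 0\leq s\leq t\}\,.
\]
The bath is never reset or measured.

\section{State-of-the-Art}

For a switchable dissipator modelling a bath at $T=0$, all states are approximately reachable \bcite{BSH16,CDC19}. For $0<T<\infty$, \cite{CDC19} and \cite{SED20} studied a toy model in which populations relax along a ladder and are permuted by the controls. They assumed equidistant energy levels and obtained the following outer bound.

\begin{thm}[\cite{SED20}]\label{thm:toy}
In the toy model of an equidistant ladder with Gibbs vector $d$, all vectors reachable from $x_0$ are majorised by one extreme point $z$ of the polytope of vectors $d$-majorised by $x_0^\downarrow$. This point $z$ majorises the whole polytope.
\end{thm}

They pointed out that the method does not simply lift to unitary control. \cite{EMDS23} generalised the bound and solved the toy model for qutrits. On the other hand, unitaries together with one non-Markovian thermal operation suffice to approach a pure state \bcite{ALP19}. So the answer depends on the description chosen for the bath.

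The closest exact result concerns a finite machine that is rethermalised after each joint unitary with the system.

\begin{thm}[\cite{Clivaz19}]
Let $E$ be the largest energy gap of the machine and $d\propto(e^{-jE/T})_{j=0}^{n-1}$. If $\rho_0\prec d$, then every state obtained in this way is majorised by $d$, and the spectrum $d$ can be approached.
\end{thm}

A Bose field has $E=\infty$, even if its frequencies are bounded. Accordingly, \cite{Grajcar08} observed that transitions involving several quanta can lower the limit of sideband cooling. The general unattainability bounds of \cite{MO17} tend to zero with growing time, while \cite{FP17} treat periodically driven linear networks. The weak-coupling limit of \cite{Davies74} describes times of order $\lambda^{-2}$. The master equation of \cite{NR20} allows for arbitrary driving, with an error of order $\lambda^4$ per unit time. We know of no earlier determination of the reachable sets of \eqref{eq:model}.

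\section{Thermal Ladders and Majorisation}

For $\rho\in\mathcal D(n)$ with eigenvalues $x_1\geq\dots\geq x_n$ put $F_j(\rho):=x_1+\dots+x_j$ and $F_0(\rho):=0$. For a decreasing probability vector $z$, the relation $\rho\prec z$ means $F_j(\rho)\leq z_1+\dots+z_j$ for all $j$. Given $0<\kappa<1$, let $d_\kappa\propto(1,\kappa,\dots,\kappa^{n-1})$ be the Gibbs vector of an equidistant ladder, with partial sums $0=D_0<\dots<D_n=1$.

\begin{defi}
Let $Z_j$ be the value at $D_j$ of the least concave function on $[0,1]$ lying above the points $(D_i,F_i(\rho_0))$, $0\leq i\leq n$. Set
\[
z_\kappa(\rho_0):=(Z_j-Z_{j-1})_{j=1}^n\,,\qquad \fM_\kappa(\rho_0):=\{\rho\in\mathcal D(n)\,|\,\rho\prec z_\kappa(\rho_0)\}\,.
\]
\end{defi}

Thus $z=z_\kappa(\rho_0)$ is the least probability vector that majorises $\rho_0$ and satisfies $z_{j+1}\leq\kappa z_j$ for all $j$. This isotonic envelope also appears in work of \cite{MS26} on the cost of state conversion. It arises from the spectrum of $\rho_0$ by thermalising blocks of adjacent levels, and
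\[
z_\kappa(\rho_0)=d_\kappa\qquad\text{whenever }\rho_0\prec d_\kappa\,.
\]
Each $Z_j$ is a maximum over finitely many chords. Hence $z_\kappa(\rho_0)$ is continuous in $\kappa$, and so is $\fM_\kappa(\rho_0)$, the convex hull of the unitary orbit of $\diag z_\kappa(\rho_0)$.

For the partial sums $F$ of any vector $x$ and for $0<j<n$ one has
\begin{equation}\label{eq:gap}
\kappa x_j-x_{j+1}=(1+\kappa)\big(F_j-(\av F)_j\big)\,,\qquad\text{where }\ (\av F)_j:=\frac{\kappa F_{j-1}+F_{j+1}}{1+\kappa}\,.
\end{equation}

\begin{lem}\label{lem:env}
Let $F\in\mathbb R^{n+1}$ with $F_0=0$ and $F_n=1$.
\begin{itemize}
\item[(i)] If $F_j\geq\max\{F_j(\rho_0),(\av F)_j\}$ for all $0<j<n$, then $F\geq Z$.
\item[(ii)] If $F_j\leq\max\{F_j(\rho_0),(\av F)_j\}$ for all $0<j<n$, then $F\leq Z$.
\end{itemize}
\end{lem}

\begin{proof}
In (i), linear interpolation of the points $(D_j,F_j)$ gives a concave majorant. In (ii), suppose $c:=\max_j(F_j-Z_j)>0$ and take the largest maximiser $j$. Then $F_j>F_j(\rho_0)$, so $F_j\leq(\av F)_j$. Since $Z_j\geq(\av Z)_j$, we get $c\leq(\av(F-Z))_j<c$, a contradiction.
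\end{proof}

\section{Relation to Controlled Markovian Dynamics}

The role of $z_\kappa$ is easiest to see for a master equation. The following short argument is the pattern for our main proof.

\begin{prop}\label{prop:markov}
Consider a {\sc gksl} equation with two switchable Lindblad terms $V$ and $\sqrt\kappa\,V^\dagger$, switched together, and with arbitrary coherent controls. Every trajectory starting at $\rho_0$ stays in $\fM_\kappa(\rho_0)$.
\end{prop}

\begin{proof}
As long as $\kappa x_j>x_{j+1}$, the function $F_j(\rho(t))$ is piecewise differentiable. In an eigenbasis of $\rho(t)$ its derivative is
\[
\gamma(t)\sum_{i\leq j<l}\Big(|V_{il}|^2(x_l-\kappa x_i)+|V_{li}|^2(\kappa x_l-x_i)\Big)\leq0\,.
\]
So its maximum $\bar F_j$ over an interval $[0,t]$ is first attained at time $0$ or at a time when $\kappa x_j\leq x_{j+1}$. By \eqref{eq:gap}, Lemma~\ref{lem:env}(ii) applies to $\bar F$.
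\end{proof}

The dissipator behind Theorem~\ref{thm:toy} has this form with $d=d_\kappa$, and $z_\kappa$ is $d$-majorised by $x_0^\downarrow$. Hence that theorem remains true under unitary control. For \eqref{eq:model} the argument fails, because correlations with the bath can make $F_j$ increase.

\section{Overview of New Results}

Fix $\rho_0\in\mathcal D(n)$. Let $\fM^{(0)}$ be its unitary orbit and put
\[
\fM^{(k)}:=\fM_{q^k}(\rho_0)\qquad(k\geq1)\,.
\]
The first result says that no control leaves $\fM^{(k)}$ appreciably before time $\lambda^{-2k-2}$, up to an arbitrarily small loss in the exponent.

\begin{thm}[outer bound]\label{thm:outer}
Assume \textbf{B}. Let $k\geq0$ be an integer and $0<\alpha<2k+2$. Then
\[
\sup\big\{\dist(\rho,\fM^{(k)})\,\big|\,\rho\in\reach_\lambda(\rho_0,\lambda^{-\alpha})\big\}\longrightarrow0\qquad(\lambda\to0)\,,
\]
uniformly in the drift and control Hamiltonians.
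\end{thm}

Conversely, times of order $\lambda^{-2k}$ suffice to approximate all of $\fM^{(k)}$ to any fixed accuracy.

\begin{thm}[inner bound]\label{thm:inner}
Assume \textbf{B} and \textbf{C}. Let $k\geq0$ be an integer and $\lambda^{2k}t_\lambda\to\infty$. Then
\[
\sup\big\{\dist\big(\rho,\reach_\lambda(\rho_0,t_\lambda)\big)\,\big|\,\rho\in\fM^{(k)}\big\}\longrightarrow0\qquad(\lambda\to0)\,.
\]
This holds even if the coupling cannot be switched, i.e.\ for $\gamma\equiv1$.
\end{thm}

Together they give the main result.

\begin{thm}[staircase]\label{thm:main}
Assume \textbf{B} and \textbf{C}. If $k\geq1$ is an integer and $2k<\alpha<2k+2$, then in Hausdorff distance
\begin{equation}\label{eq:main}
\lim_{\lambda\to0}\reach_\lambda(\rho_0,\lambda^{-\alpha})=\big\{\rho\in\mathcal D(n)\,\big|\,\rho\prec z_{\kappa}(\rho_0)\big\}\,,\qquad\kappa=e^{-k\Omega/T}\,.
\end{equation}
For $0<\alpha<2$ the limit is the unitary orbit of $\rho_0$.
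\end{thm}

Neither $H_0$ nor $A$ appears in \eqref{eq:main}, and the bath enters through $\Omega/T$ alone. The equidistant ladder, a hypothesis in Theorem~\ref{thm:toy}, is here part of the conclusion. Since $A$ may act on a single tensor factor, the theorem includes registers of several qudits of which only one touches the bath.

Define the {\em order} $k(\rho)\in\{0,1,\dots,\infty\}$ of a target state as the least $k$ with $\rho\in\fM^{(k)}$. Since reachable sets grow with time, Theorem~\ref{thm:main} yields:

\begin{cor}
Under \textbf{B} and \textbf{C}, the distance from $\rho$ to $\reach_\lambda(\rho_0,\lambda^{-\alpha})$ tends to zero if $\alpha>2k(\rho)$. It has a positive lower limit if $0<\alpha<2k(\rho)$.
\end{cor}

So the exponent of the minimal preparation time is an even integer or infinite. Targets of full rank have finite order, because $z_\kappa(\rho_0)\succ d_\kappa\to(1,0,\dots,0)$ as $\kappa\to0$. If $\rho_0$ has full rank, then $Z_{n-1}<1$ for every $\kappa$, so singular targets have infinite order.

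For illustration take the qutrit with spectrum $(0.9,0.07,0.03)$ considered by \cite{SED20}, and let $q=1/3$. The majorising vector in \eqref{eq:main} is
\[
\begin{array}{c|c|c}
2<\alpha<4&4<\alpha<6&6<\alpha<8\\ \hline
(0.9,\,0.075,\,0.025)&(0.9,\,0.09,\,0.01)&(729,\,27,\,1)/757
\end{array}
\]

Theorem~\ref{thm:outer} rests on two facts: (i) The bath can be replaced by a chain of identical thermal cells, of which the system meets two at a time. (ii) While $x_{j+1}/x_j$ stays below $q^k$, a dressed version of $F_j$ is monotone up to order $2k+2$ in the coupling. For Theorem~\ref{thm:inner} we design pulses under which a chosen pair of levels can relax only by exchanging at least $k$ quanta at once.

\section{Proof of the Outer Bound}\label{sec:outer}

{\em Preliminaries} ---
Let $Y(t)$ be the propagator of the isolated controlled system. In the frame moving with $Y(t)$, the Hamiltonian is
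\begin{equation}\label{eq:toggle}
\lambda\,A(t)\otimes B(t)\,,\qquad A(t)=\gamma(t)\,Y(t)^\dagger A\,Y(t)\,,
\end{equation}
and the spectrum of the reduced state is unchanged. After rescaling $g$ we may assume $\|A\|\leq1$. In this section $A(t)$ is an arbitrary piecewise continuous hermitian function with $\|A(t)\|\leq1$.

On vectors with boundedly many quanta, the propagator $U$ of \eqref{eq:toggle} is given by its Dyson series, whose $r$th term is $O((C\lambda t)^r/\sqrt{r!})$. The remainder after order $r-1$ is
\begin{equation}\label{eq:rem}
(-\ri\lambda)^r\int_{0<t_1<\dots<t_r<t}U(t,t_r)\,A(t_r)B(t_r)\cdots A(t_1)B(t_1)\,dt_1\cdots dt_r\,.
\end{equation}
By Wick's theorem, the reduced dynamics depends on the form factors only through their inner products. We write $O(\lambda^\infty)$ for quantities that are $O(\lambda^M)$ for every $M$.

\begin{lem}\label{lem:stab}
Changing bounded continuous form factors by $O(\lambda^\infty)$ in norm, uniformly in time, changes the reduced states at times $t\leq\lambda^{-\alpha}$ by $O(\lambda^\infty)$. This holds for every fixed $\alpha$, uniformly in $A(\cdot)$.
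\end{lem}

\begin{proof}
Let $\mathcal N$ be the number operator. Recall that $\|(a(h)+a^\dagger(h))\xi\|\leq2\|h\|\,\|(\mathcal N+1)^{1/2}\xi\|$. Along a trajectory this gives $\frac{d}{dt}\langle\mathcal N+1\rangle\leq C\lambda\langle\mathcal N+1\rangle^{1/2}$, so $\langle\mathcal N+1\rangle^{1/2}\leq1+C\lambda t$. By Duhamel's formula, a change of size $\delta$ in the form factors changes the state vector by at most $2\delta\lambda t(1+C\lambda t)$.
\end{proof}

{\em A Chain of Thermal Cells} ---
Put $K:=2k+2$, fix $0<\eta<1-\alpha/K$, and let
\[
L:=\lambda^{-\eta}\,,\qquad\eps:=\lambda L\,,\qquad N:=\lceil\lambda^{-\alpha}/L\rceil\,.
\]
Then $\eps\to0$ and $N\eps^K\to0$. Setting $A(t)=0$ after the final time, it suffices to consider the times $\mu L$ with integers $0\leq\mu\leq N$.

Fix $0<p<q$ and define
\[
\hat f(\omega):=g(\omega)\sqrt{\frac{1-pe^{-\omega/T}}{1-p^2}}\,.
\]
The radicand is positive near $\supp g$, so $\hat f\in C_c^\infty(\mathbb R)$. By \eqref{eq:corr}, $\hat f(\omega)^2+p\hat f(-\omega)^2=S(\omega)$. Let $f$ be the Schwartz function whose translates $f_t=f(\cdot-t)$ have unitary Fourier transforms $e^{\ri\omega t}\hat f$. Then
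\[
\langle B(t)B(s)\rangle=\langle f_t,f_s\rangle+p\langle f_s,f_t\rangle\,,
\]
so we may use the form factors $f_t\oplus\sqrt p\,\bar f_t$.

We make two changes covered by Lemma~\ref{lem:stab}. First, cut off $f$ outside $[-L/2,L/2]$. With the {\em cells} $I_\mu:=[(\mu-\frac12)L,(\mu+\frac12)L]$, the function $f_t$ is then supported in $I_\mu\cup I_{\mu+1}$ for $\mu L\leq t\leq(\mu+1)L$. Second, the restrictions of the $f_t$ to $I_\mu$ form a compact set, so we may project each $L^2(I_\mu)$ onto a finite-dimensional subspace.

The resulting correlation function is that of
\[
B(t)=\sqrt{1-p}\,\big(b(f_t)+b^\dagger(f_t)\big)\,,
\]
where each cell consists of finitely many oscillators $b$ in the Gibbs state $\tau\propto p^{\mathcal N}$. From now on we work with this model. Let $\varrho_\mu$ be the joint state of the system and cell $\mu$ at time $\mu L$, and let $\rho_\mu$ be its system marginal. Then
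\begin{equation}\label{eq:chain}
\varrho_0=\rho_0\otimes\tau\,,\qquad\varrho_{\mu+1}=\Tr_\mu\big(U_\mu(\varrho_\mu\otimes\tau)U_\mu^\dagger\big)\,,
\end{equation}
where $U_\mu$ is the propagator over $[\mu L,(\mu+1)L]$. It acts on the system and on cells $\mu$ and $\mu+1$. Consecutive steps share a cell, which carries the memory of the bath.

\medskip
{\em Polynomials in the Field} ---
A {\em polynomial} is an $n\times n$ matrix $X$ whose entries are polynomials in the operators $b,b^\dagger$ of finitely many cells. We write $\tau$ also for the product Gibbs state of all cells concerned, and we use the norm
\[
\|X\|^2:=\Tr(X^\dagger X\tau)=\|X\tau^{1/2}\|_2^2\,.
\]
Decompose $X=\sum_mX^{(m)}$, where $X^{(m)}$ changes the number of quanta by $m$. Only $|m|\leq\deg X$ occur, the terms are orthogonal, and
\begin{equation}\label{eq:kms}
\theta(X):=\tau X\tau^{-1}=\sum\nolimits_mp^mX^{(m)}\,,\qquad\|X^\dagger\|^2=\sum\nolimits_mp^m\|X^{(m)}\|^2\,.
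\end{equation}
The thermal average $E_\mu$ over cell $\mu$ is defined by $\Tr_\mu(X\tau)=E_\mu(X)\tau$. It is an orthogonal projection for this norm. Also, $\|X\tau\|_1\leq\sqrt n\,\|X\|$.

\begin{lem}\label{lem:prod}
For polynomials of bounded degree, $\|XY\|\leq C\|X\|\,\|Y\|$. The constant does not depend on the number of oscillators.
\end{lem}

\begin{proof}
It suffices to treat scalar entries. In the Araki--Woods representation, $\tau$ is a Fock vacuum and $\tilde b:=\sqrt{1-p}\,b=a_1+\sqrt p\,a_2^\dagger$. Expand $X$ in products of $r$ factors $\tilde b^\dagger$ and $s$ factors $\tilde b$, normally ordered with respect to $a_1,a_2$. Take the coefficient tensors $w_{rs}$ symmetric in each group of indices. Then
\[
\|X\|^2=\|X\vac\|^2=\sum\nolimits_{r,s}r!\,s!\,p^s\,\|w_{rs}\|_2^2\,.
\]
The operator norm of a tensor, viewed as a matrix in any way, is at most its $\ell^2$-norm. Hence a normally ordered monomial in $a_1,a_2$ and their adjoints with coefficient tensor $w$ has norm at most $C\|w\|_2$ on vectors with boundedly many quanta. Apply this to the vector $Y\vac$.
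\end{proof}

Below, all degrees are bounded in terms of $k$. Estimates $O(\cdot)$ for polynomials refer to $\|\cdot\|$ and are uniform in small $\lambda$, in $\mu$ and in $A(\cdot)$. We write $X\approx Y$ if $X-Y=O(\eps^K)$. Call $X$ {\em tame} if it is a sum of boundedly many terms
\[
X=\sum\nolimits_{r\geq0}\eps^rX_r\qquad\text{with}\quad\deg X_r\leq r\,,\quad X_r=O(1)\,.
\]
The $X_r$ may depend on $\lambda$. By \eqref{eq:kms} and Lemma~\ref{lem:prod}, tameness is preserved under sums, products, adjoints and $\theta$. For tame $X$ we have
\begin{equation}\label{eq:tame}
X^{(m)}=O(\eps^{k+1})\qquad\text{whenever }|m|>k\,.
\end{equation}

Let $V_\mu=\sum_{r\leq K}\eps^rV_{\mu,r}$ be the Dyson series of $U_\mu$ up to order $K$. It is tame, and $V_\mu=1+O(\eps)$. Since the Dyson series is unitary order by order, $V_\mu^\dagger V_\mu\approx V_\mu V_\mu^\dagger\approx1$.

\begin{lem}\label{lem:R}
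For small $\lambda$ and $\mu\leq N$ there are tame polynomials $R_\mu$ in cell $\mu$ such that $R_\mu\tau$ is hermitian and
\begin{equation}\label{eq:R}
R_\mu=\rho_\mu+O(\eps)\,,\qquad R_{\mu+1}\approx E_\mu\big(V_\mu R_\mu\,\theta(V_\mu^\dagger)\big)\,.
\end{equation}
Moreover, $\rho_{\mu+1}=\rho_\mu+O(\eps)$ and $\rho_\mu=\rho_0+O(N\eps^2)$.
\end{lem}

\begin{proof}
Put $R_0:=\rho_0$ and
\begin{equation}\label{eq:rec}
R_{\mu+1}:=\sum_{r+s\leq K}\eps^{r+s}E_\mu\big(V_{\mu,r}R_\mu\,\theta(V_{\mu,s}^\dagger)\big)\,.
\end{equation}
Symmetry in $r,s$ keeps $R_\mu\tau$ hermitian. Suppose inductively that $\|R_0\|,\dots,\|R_\mu\|\leq2$. As $R_\mu$ involves only the cell that is averaged out, the term $(r,s)$ has degree at most $r+s$. So $R_{\mu+1}$ is tame with constants independent of $\mu$, the second relation in \eqref{eq:R} holds, and $R_{\mu+1}$ differs by $O(\eps)$ from the matrix $E_\mu R_\mu$.

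By \eqref{eq:rem} and Lemma~\ref{lem:prod}, $\|(U_\mu-V_\mu)X\tau^{1/2}\|_2=O(\eps^{K+1})$ for $X=R_\mu$ and for $X=1$. Thus the channel in \eqref{eq:chain} maps $R_\mu\tau$ to $R_{\mu+1}\tau$ up to $O(\eps^{K+1})$ in trace norm. Channels contract this norm, so
\[
\|\varrho_{\mu+1}-R_{\mu+1}\tau\|_1=O(N\eps^{K+1})=O(\eps)\,.
\]
Taking marginals gives $R_{\mu+1}=\rho_{\mu+1}+O(\eps)$. Hence $\|R_{\mu+1}\|\leq2$ for small $\lambda$, which closes the induction. It also follows that $\rho_{\mu+1}=\rho_\mu+O(\eps)$.

Finally, $V_{\mu,1}$ has thermal average zero and $R_\mu$ is a matrix up to $O(\eps)$. So \eqref{eq:rec} gives $E_{\mu+1}R_{\mu+1}=E_\mu R_\mu+O(\eps^2)$. Summing over $\mu$ and using the trace-norm estimate proves the last claim.
\end{proof}

For $k=0$ we have $N\eps^2\to0$, so Theorem~\ref{thm:outer} follows. From now on let $k\geq1$.

\medskip
{\em Dressed Partial Sums} ---
By Ky Fan's principle, $F_j(\rho)$ is the maximum of $\Tr(Q\rho)$ over projections of rank $j$. The next lemma is a local version of this principle for system and bath together. Its first step is a transformation of the type introduced by \cite{SW66}. Such transformations yield almost conserved quantities in the theory of prethermalisation \bcite{ADHH17}. Here we apply one to the state instead of the Hamiltonian.

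Fix $0<j<n$ and $\delta>0$. Constants may now depend on $\delta$.

\begin{lem}\label{lem:key}
Let $\rho\in\mathcal D(n)$ have eigenvalues with
\begin{equation}\label{eq:cold}
p^kx_j-x_{j+1}\geq\delta\,,
\end{equation}
and let $P$ be its spectral projection for $x_1,\dots,x_j$. Let $R=\rho+O(\eps)$ be tame, with $R\tau$ hermitian. Call a polynomial $Q$ {\em admissible} if it is tame and
\[
Q=Q^\dagger\,,\qquad Q^2\approx Q\,,\qquad Q=P+O(\eps)\,.
\]
Then there is an admissible $Q_*$, involving only the cells of $R$, such that
\[
\Tr(QR\tau)\leq\Tr(Q_*R\tau)+O(\eps^K)
\]
for every admissible $Q$, which may involve further cells. The constants in the admissibility of $Q_*$ depend on those of $R$ but not on $Q$. The constant in the inequality depends on those of $R$ and $Q$.
\end{lem}

\begin{proof}
Work in an eigenbasis of $\rho$ and put $P^\perp=1-P$. By \eqref{eq:cold},
\begin{equation}\label{eq:den}
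x_i-p^mx_l\geq\delta\qquad\text{for }i\leq j<l\text{ and }|m|\leq k\,.
\end{equation}

{\em Step 1: removing the off-diagonal block.} Suppose $P^\perp RP=O(\eps^r)$ with $1\leq r\leq k$. Initially this holds for $r=1$. By tameness, $P^\perp RP=Y+O(\eps^{r+1})$ with $Y=P^\perp YP=O(\eps^r)$ and $\deg Y\leq r$. Define $X=P^\perp XP$ by
\[
X^{(m)}_{li}:=\frac{Y^{(m)}_{li}}{x_i-p^mx_l}\,.
\]
By \eqref{eq:den}, $X=O(\eps^r)$. As $\deg X\leq r$, it is tame. Put $G:=X-X^\dagger$ and $W_r:=\sum_{s<K}G^s/s!$. Then $W_r$ is tame, $W_r^\dagger W_r=W_rW_r^\dagger\approx1$, and
\[
W_r^\dagger R\,\theta(W_r)=R-G\rho+\rho\,\theta(G)+O(\eps^{r+1})\,.
\]
This polynomial again satisfies the hypotheses on $R$. Its block $P^\perp(\cdot)P$ equals $Y-X\rho+\rho\,\theta(X)+O(\eps^{r+1})$, which is $O(\eps^{r+1})$ by the choice of $X$.

Doing this for $r=1,\dots,k$ produces a tame $W=W_1\cdots W_k=1+O(\eps)$ with $W^\dagger W\approx WW^\dagger\approx1$ such that $R':=W^\dagger R\,\theta(W)$ satisfies
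\[
R'=\rho+O(\eps)\,,\qquad P^\perp R'P=O(\eps^{k+1})\,.
\]
Set $Q_*:=WPW^\dagger$, which is admissible. If $Q$ is admissible, so is $Q':=W^\dagger QW$. Since $R'\tau=W^\dagger R\tau W$, it remains to show that $\Tr((Q'-P)R'\tau)\leq O(\eps^K)$.

{\em Step 2: the second variation.} Now put
\[
X:=P^\perp Q'P\,,\qquad Q_-:=P-PQ'P\,,\qquad Q_+:=P^\perp Q'P^\perp\,,
\]
so that $Q'-P=Q_+-Q_-+X+X^\dagger$. All four terms are tame and $O(\eps)$. The diagonal blocks of $Q'^2\approx Q'$ read
\[
Q_--Q_-^2\approx X^\dagger X\,,\qquad Q_+-Q_+^2\approx XX^\dagger\,.
\]
By Lemma~\ref{lem:prod}, $\|Q_\pm^2\|\leq C\eps\|Q_\pm\|$. Hence $Q_\pm=O(\|X\|^2+\eps^K)$. It follows that $Q_-=X^\dagger X$ and $Q_+=XX^\dagger$ up to errors $O(\eps\|X\|^2+\eps^K)$.

As $R'\tau$ is hermitian, $X+X^\dagger$ contributes $2\operatorname{Re}\Tr(X^\dagger P^\perp R'P\tau)=O(\eps^{k+1}\|X\|)$. Using \eqref{eq:kms} for the entries of $X$, we obtain
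\[
\Tr\big((Q'-P)R'\tau\big)=-\sum_{i\leq j<l}\sum_m(x_i-p^mx_l)\,\|X^{(m)}_{li}\|^2+O\big(\eps\|X\|^2+\eps^{k+1}\|X\|+\eps^K\big)\,.
\]
Apply \eqref{eq:den} to the terms with $|m|\leq k$ and \eqref{eq:tame} to the others. The right-hand side is then at most
\[
-(\delta-C\eps)\|X\|^2+C\eps^{k+1}\|X\|+C\eps^K\,.
\]
For small $\eps$, the maximum of this expression over $\|X\|$ is $O(\eps^{2k+2})=O(\eps^K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer} for $k\geq1$]
Call $\mu$ {\em cold} if $\rho_\mu$ satisfies \eqref{eq:cold}. For cold $\mu$ let $P_\mu$ and $Q_\mu$ be the operators $P$ and $Q_*$ that Lemma~\ref{lem:key} assigns to $\rho_\mu$ and $R_\mu$. Their constants do not depend on $\mu$. Define
\[
\Psi_\mu:=\Tr(Q_\mu R_\mu\tau)=F_j(\rho_\mu)+O(\eps)\,.
\]
Suppose that $\mu$ and $\mu+1$ are both cold. Since $\rho_{\mu+1}=\rho_\mu+O(\eps)$ and $x_j-x_{j+1}\geq\delta$, we have $P_{\mu+1}=P_\mu+O(\eps)$. Therefore $V_\mu^\dagger Q_{\mu+1}V_\mu$ is admissible for $P_\mu$. As $Q_{\mu+1}$ does not involve cell $\mu$, \eqref{eq:R} and Lemma~\ref{lem:key} give
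\[
\Psi_{\mu+1}=\Tr\big(V_\mu^\dagger Q_{\mu+1}V_\mu\,R_\mu\tau\big)+O(\eps^K)\leq\Psi_\mu+O(\eps^K)\,.
\]
Along any run of consecutive cold steps, $F_j(\rho_\mu)$ thus increases by at most $O(\eps+N\eps^K)=o(1)$.

Let $\bar F_i$ be the supremum of $F_i(\rho_\mu)$ over all $\mu\leq N$ and all $A(\cdot)$, and take $\kappa=p^k$. If $\mu$ is not cold, \eqref{eq:gap} gives $F_j(\rho_\mu)\leq(\av\bar F)_j+\delta$. A maximal cold run starts at $\mu=0$ or directly after such a step. Hence
\[
\bar F_j\leq\max\{F_j(\rho_0),\,(\av\bar F)_j+\delta\}+o(1)\qquad(0<j<n)\,.
\]
Take the upper limit as $\lambda\to0$ and then let $\delta\to0$. Lemma~\ref{lem:env}(ii) yields $\limsup\bar F_j\leq Z_j$ for all $j$.

By Lemma~\ref{lem:stab}, every limit point of states reachable in the original model therefore lies in $\fM_{p^k}(\rho_0)$. Letting $p\uparrow q$, it lies in $\fM^{(k)}$. Compactness of $\mathcal D(n)$ completes the proof.
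\end{proof}

\section{Proof of the Inner Bound}\label{sec:inner}

{\em Shaping the Coupling} ---
We use the averaging technique familiar from dynamical decoupling \bcite{VKL99}.

\begin{lem}\label{lem:shape}
Assume \textbf{C} and $\gamma\equiv1$. There is $c_0>0$ with the following property. Fix $\lambda$ and $t>0$, and let $\tilde A(s)$ be continuous, hermitian and traceless, with $\|\tilde A(s)\|\leq c_0$. Then the state obtained from $\rho_0$ at time $t$ under $\lambda\tilde A(s)\otimes B(s)$ lies in $\overline{\reach_\lambda(\rho_0,t)}$, and so does its unitary orbit.
\end{lem}

\begin{proof}
The unitary orbit of $A$ spans the traceless hermitian matrices and has Haar average zero. Its convex hull therefore contains a ball of some radius $c_0$ around zero in that space. By rapid switching, $\tilde A$ is a weak-$*$ limit of functions $Y(s)^\dagger AY(s)$ with $Y$ unitary and piecewise constant.

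Under \textbf{C}, the driftless system generates every unitary up to a phase \bcite{JS72}. With large amplitudes this takes an arbitrarily short time, during which the drift is negligible. By frequent corrections, the propagator of the system can thus follow any such $Y$ arbitrarily well in $L^1$, and end arbitrarily close to any prescribed unitary, up to phases.

Each term in the Dyson series of the reduced state integrates a tensor power of $A(\cdot)$ against a bounded kernel. It therefore converges under bounded weak-$*$ convergence of $A(\cdot)$. The series converges uniformly in $A(\cdot)$, which proves the claim.
\end{proof}

Taking $\tilde A=0$ proves Theorem~\ref{thm:inner} for $k=0$. Let $k\geq1$, and fix an eigenbasis of $\rho_0$ with decreasing eigenvalues.

\medskip
{\em Relaxation by $k$ Quanta} ---
Choose $\omega_0$ with
\[
S(\omega_0)>0\,,\qquad\nu:=k\omega_0>(k-1)\Omega\,,
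\]
and put $\kappa:=e^{-\nu/T}$. By definition of $\Omega$, one can take $\omega_0$ arbitrarily close to $\Omega$. Given two levels $\dn$ and $\up$, let $\Theta$ be the stochastic matrix that redistributes their total population in the ratio $1:\kappa$ and fixes all other populations. A {\em move} is a map $x\mapsto(1-s)x+s\Theta x$ with $0\leq s<1$.

\begin{lem}\label{lem:move}
On diagonal states, every finite sequence of moves is realised up to $o(1)$ by a coupling $\tilde A$ as in Lemma~\ref{lem:shape} of duration $O(\lambda^{-2k})$.
\end{lem}

\begin{proof}
Now let $L=\lambda^{-\eta}$ with $0<\eta<1/(k+1)$, and $\eps=\lambda L$. Take $0\neq\chi\in C_c^\infty(0,1)$ with $0\leq\chi\leq1$. A {\em pulse} is the coupling
\[
\tilde A(t)=\chi(t/L)\,e^{\ri H_\nu t}A_*e^{-\ri H_\nu t}\,,\qquad H_\nu:=\nu|\up\rangle\langle\up|\,,\qquad A_*:=\tfrac{c_0}2(\sigma_z+\zeta\sigma_x)\,,
\]
for $0\leq t\leq L$, followed by a pause of length $L$. Here $\sigma_z=|\up\rangle\langle\up|-|\dn\rangle\langle\dn|$ and $\sigma_x=|\up\rangle\langle\dn|+|\dn\rangle\langle\up|$. The number $0<\zeta\leq1$ is fixed in Step 4.

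{\em Step 1: pulses act independently.} After a Fourier transform, the $g_t$ are translates of a Schwartz function. Cut it off outside $[-L/2,L/2]$. The form factors of different pulses then have disjoint supports, so the pulses couple to different tensor factors of the Fock space. By Lemma~\ref{lem:stab}, a train of polynomially many pulses acts as the composition of the single-pulse channels, up to $O(\lambda^\infty)$.

{\em Step 2: energy conservation.} Let $H_B$ be the second quantisation of multiplication by $\omega$. Put $\mathcal H:=H_\nu+H_B$ and $\delta:=(\nu-(k-1)\Omega)/3$. During a pulse the Hamiltonian is $\lambda\chi(t/L)\,e^{\ri\mathcal Ht}(A_*\otimes B(0))e^{-\ri\mathcal Ht}$. Let $\xi$ be $|\up\rangle\otimes\vac$ or $|\dn\rangle\otimes\vac$, with $\mathcal H\xi=E\xi$.

In the $r$th Dyson term applied to $\xi$, fix the time differences $s_i=t_i-t_1$. The remaining integral has the form
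\[
\int\prod\nolimits_{i=1}^r\chi\big((t_1+s_i)/L\big)\,e^{\ri(\mathcal H-E)t_1}\,v(s)\,dt_1
\]
with a uniformly bounded vector $v(s)$. By repeated integration by parts, its spectral component in $|\mathcal H-E|\geq\delta$ is $O(\lambda^\infty)$. By \eqref{eq:rem}, the remainder after order $r$ is $O(\eps^{r+1})$. As $r$ is arbitrary, the same spectral statement holds for the full final vector.

Write the final vector for $\xi=|\up\rangle\otimes\vac$ as $|\up\rangle\otimes\xi_\up+|\dn\rangle\otimes\xi_\dn$. Up to $O(\lambda^\infty)$, the bath energy of $\xi_\up$ is within $\delta$ of $0$ and that of $\xi_\dn$ is within $\delta$ of $\nu$. So $\langle\xi_\up,\xi_\dn\rangle=O(\lambda^\infty)$. The same reasoning applies to the initial level $\dn$, and the other levels are not affected. Thus a pulse keeps diagonal states diagonal up to $O(\lambda^\infty)$.

{\em Step 3: transition probabilities.} Fewer than $k$ quanta with frequencies in $\supp g$ carry energy at most $(k-1)\Omega<\nu-\delta$. Up to $O(\eps^{k+1})$, the vector $\xi_\dn$ is therefore the $k$-quantum part of the $k$th Dyson term, restricted to $|\Delta|\leq\delta$, where $\Delta:=\omega_1+\dots+\omega_k-\nu$. Its wave function is
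\[
\frac{(-\ri\lambda)^k}{\sqrt{k!}}\prod_{i=1}^kg(\omega_i)\sum_{\pi\in\mathcal S_k}I(\pi\omega)\,,\qquad I(\omega):=\int_{t_1<\dots<t_k}\langle\dn|\tilde A(t_k)\cdots\tilde A(t_1)|\up\rangle\,e^{\ri\sum_i\omega_it_i}\,dt\,.
\]
In this region every $\omega_i$ is at least $2\delta$. So for $1\leq r<k$ the sums $w_r:=\omega_1+\dots+\omega_r$ satisfy $2\delta\leq w_r\leq\nu-3\delta$, and the matrices $G_r:=(H_\nu-\nu+w_r)^{-1}$ are uniformly bounded.

For $u\in C_c^\infty(0,1)$, $|w|\geq\delta$ and any fixed $M$, integration by parts gives
\[
\int_{-\infty}^tu(s/L)e^{\ri ws}ds=e^{\ri wt}\,\tilde u(t/L)+O(L^{-M})\,.
\]
Here $\supp\tilde u\subseteq\supp u$, and $\tilde u=u/(\ri w)+O(1/L)$ together with all derivatives. Applying this to the integrals over $t_1,\dots,t_{k-1}$ in turn yields, uniformly in the region,
\[
I(\omega)=(-\ri)^{k-1}\mathcal A(\omega)\int\chi(t/L)^ke^{\ri\Delta t}dt+O(1)\,,\qquad\mathcal A(\omega):=\langle\dn|A_*G_{k-1}A_*\cdots G_1A_*|\up\rangle\,.
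\]
By Plancherel's theorem, $L^{-1}|\int\chi(t/L)^ke^{\ri\Delta t}dt|^2$ tends to $2\pi\int\chi^{2k}$ times the Dirac measure at $\Delta=0$. The errors in $\xi_\dn$ are $O(\lambda^k+\eps^{k+1})=o(\lambda^k\sqrt L)$. So the transition $\up\to\dn$ has probability $\lambda^{2k}L(\Gamma+o(1))$, where
\[
\Gamma:=\frac{2\pi}{k!}\Big(\int\chi^{2k}\Big)\int_{\Delta=0}\Big|\sum_{\pi\in\mathcal S_k}\mathcal A(\pi\omega)\Big|^2\prod_{i=1}^kS(\omega_i)\;d\omega_1\cdots d\omega_{k-1}\,.
\]
For $k=1$ the last integral means evaluation at $\omega_1=\nu$.

For $\dn\to\up$ the same calculation applies with frequencies $-\omega_i$ and resolvents $(H_\nu-w_r)^{-1}$. On $\Delta=0$ this resolvent equals $G_{k-r}$ evaluated at the reversed sequence $(\omega_k,\dots,\omega_1)$. Hence the two symmetrised amplitudes have the same modulus. Moreover $\prod_iS(-\omega_i)=\kappa\prod_iS(\omega_i)$ there, by \eqref{eq:corr}. The transition $\dn\to\up$ thus has probability $\lambda^{2k}L(\kappa\Gamma+o(1))$.

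{\em Step 4: the rate is positive.} At $\omega=(\omega_0,\dots,\omega_0)$ all permutations give the same amplitude, which is a polynomial in $\zeta$. Its linear term collects the paths with a single flip. Summing over the position $r+1$ of that flip gives the coefficient
\[
\Big(\frac{c_0}2\Big)^k\sum_{r=0}^{k-1}\ \prod_{s=1}^r\frac1{s\omega_0}\prod_{s=r+1}^{k-1}\frac{-1}{(s-k)\omega_0}=\Big(\frac{c_0}2\Big)^k\frac{(2/\omega_0)^{k-1}}{(k-1)!}\neq0\,.
\]
Fix $\zeta$ such that the amplitude does not vanish. Since $S(\omega_0)>0$, continuity gives $\Gamma>0$.

A train of $\lfloor c/(\lambda^{2k}L)\rfloor$ pulses lasts at most $2c\lambda^{-2k}$. By Steps 1--3, its action on diagonal states converges to the move with $1-s=e^{-c(1+\kappa)\Gamma}$. By Step 1, such trains can be concatenated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner} for $k\geq1$]
Let $\mathcal R$ be the closure of the set of vectors obtained from the spectrum of $\rho_0$ by finitely many moves. It is invariant under all moves, including those with $s=1$. By Lemmas~\ref{lem:shape} and~\ref{lem:move}, every state with spectrum in $\mathcal R$ has distance $o(1)$ from $\reach_\lambda(\rho_0,t_\lambda)$.

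First we cool adjacent levels, much as in \cite{Clivaz19}. Run cyclically through $j=1,\dots,n-1$, and apply $\Theta$ with $(\dn,\up)=(j,j+1)$ whenever $x_{j+1}>\kappa x_j$. This replaces the partial sum $F_j=x_1+\dots+x_j$ by $\max\{F_j,(\av F)_j\}$ and leaves the other partial sums unchanged. The partial sums therefore increase to a limit that satisfies Lemma~\ref{lem:env}(i). So $\mathcal R$ contains a vector $y\succ z_\kappa(\rho_0)$.

Next we mix. If $\up$ is chosen as the more populated of two levels, the moves bring the two populations closer by any desired amount, up to equality. Up to a permutation, every vector majorised by $y$ arises from $y$ by finitely many such transfers \cite[Lemma~2.B.1]{MOA11}.

Thus every point of $\fM_\kappa(\rho_0)$ is approached. As $\omega_0\to\Omega$, these sets converge to $\fM^{(k)}$. Since $\fM^{(k)}$ is compact, the approximation is uniform.
\end{proof}

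{\em Conclusion and Outlook} ---
For weak coupling to a smooth band-limited bosonic bath and fast full unitary control, majorisation by a single vector describes the limiting reachable set exactly. The bound of Proposition~\ref{prop:markov} with $\kappa=e^{-\Omega/T}$ is valid and attained at times $\lambda^{-\alpha}$ with $2<\alpha<4$. Each further factor $\lambda^{-2}$ in time adds one quantum $\Omega$ to the spacing of the ladder.

Three questions remain open. We have not described the crossover at the even exponents $\alpha=2k$. Our constants are not uniform in $k$, so the results do not give a cooling law for $t\to\infty$ at fixed $\lambda$. Finally, smoothness of $g$ is used to make the memory of the bath short, and we do not know which singularities at the band edge are compatible with the staircase.

\end{document}
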